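# Modularity Clustering in Sparse Weighted Networks: Where Multiplicative Approximation Stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Li and Thai proved that maximum modularity cannot be approximated within any positive factor unless P = NP. Their hard networks are a weighted $K_{2,n}$ with two loops and an almost complete multigraph. We study how far this result extends to other topologies. With integer weights written in binary, we prove that it holds already for graphs of maximum degree three and treewidth two. We also classify all minor-closed classes of weighted networks. If a class excludes some $K_{2,t}$, there is a fully polynomial-time approximation scheme. Otherwise no positive factor is achievable unless P = NP. For unweighted multigraphs with $M$ edges and at most $\Delta$ distinct neighbors per vertex ($\Delta\ge3$ fixed), we give a constant-factor approximation in time $\exp(O((\log M)^{\log_2(\Delta-1)}))$. For weighted subgraphs of $\mathbb Z^d$ ($d\ge 2$ fixed) of input length $N$, the time is $\exp(O(\log^d N))$. A smaller exponent would solve instances of size $L$ in time $\exp(O(L^{1-\varepsilon}))$ for cubic Minimum Bisection (when $\Delta\geq4$) or for 3-SAT, respectively.

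## I. Introduction

Communities in social, biological and physical networks are commonly found by maximizing the modularity of Newman and Girvan [1]. Many such networks are weighted and have a restricted topology: they may be planar, lie on a lattice, or have few neighbors per vertex.

Dinh, Li and Thai [2] showed that it is NP-hard to decide whether the maximum modularity $Q_{OPT}$ is positive. We call this problem POSITIVITY. An approximation algorithm with any factor $\rho>0$ would solve it. Both reductions in [2] use vertices that are adjacent to almost the whole network. This looks necessary, since their NO instances must have no community structure at all.

We ask two questions. Does the inapproximability survive when every vertex has few neighbors? Which topologies admit a multiplicative guarantee for every choice of weights? Our answers follow, with $N$ denoting the input length when weights are written in binary.

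- Unless P = NP, *no positive factor is achievable on weighted graphs of maximum degree three and treewidth two*, even without loops (Theorem 1).

- Minor-closed classes obey a *dichotomy*. A class that excludes some $K_{2,t}$ has a fully polynomial-time approximation scheme (FPTAS). Every other class admits no positive factor unless P = NP (Theorems 1 and 4).

- Weighted lattices of fixed dimension, and unweighted multigraphs with boundedly many neighbors per vertex, have constant-factor approximations in quasi-polynomial time (Theorem 3). So POSITIVITY is not NP-hard there unless NP has quasi-polynomial algorithms. Our exponents are optimal if 3-SAT and cubic Minimum Bisection, respectively, need nearly exponential time (Theorem 2).

- On arbitrary networks, POSITIVITY is solvable in time $N^{O(t\log t)}$ unless the network has a $K_{2,t+1}$ minor whose two hubs have radius $O(\log N)$ (Theorem 5). In this sense the gadget of [2] cannot be avoided.

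These results share one mechanism. If a network has modularity zero, then the fraction of its volume outside a ball is at least squared whenever the radius grows by one. The algorithms use this decay to confine their search. The reductions use weights that decay at this rate to make a whole tree act as one vertex.

**Related work.** Exact maximization is NP-hard [3], and the problem is APX-hard [4]. The closest lower bound is that of [2], whose encoding of PARTITION is the starting point of our reduction. The closest algorithms are those of Dinh and Thai [5], who prove NP-hardness and give a PTAS for weighted trees, and of Meeks and Skerman [6], who solve unweighted graphs of bounded treewidth exactly. Theorem 4 extends the former to an FPTAS on every minor-closed class where one can exist, assuming P ≠ NP. Theorem 1 shows that the latter has no analogue for binary weights, even approximately.

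The additive error of [2] has been reduced to $0.42084$ [7] and then to $0.3790$ [8], but such bounds give no factor when $Q_{OPT}$ is small. McDiarmid and Skerman [9] study graphs of modularity zero, and our function $f$ is a rescaling of theirs. POSITIVITY also asks whether some normalized cut has value below $1$. For general thresholds, that question is NP-complete on weighted grids by a proof of Papadimitriou [10], in contrast with Theorem 3.

**Organization.** Section II gives notation and the decay lemmas. Section III proves the lower bounds, and Section IV gives the algorithms. Section V treats arbitrary networks, and Section VI concludes.

## II. Preliminaries

A network $G=(V,E)$ has $n$ vertices and a symmetric nonnegative integer adjacency matrix $(A_{ij})$. A loop contributes twice its weight to $A_{ii}$. We assume that every weighted degree $d_i=\sum_jA_{ij}$ is positive. Let $M$ be the total edge weight and let $D=2M$. An unweighted multigraph is a network with weights written in unary.

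The *support* is the underlying simple graph. Distance, maximum degree, treewidth and minors all refer to the support. The radius of a vertex set is the radius of the subgraph it induces. For $r\le\infty$, let $\tau_r(G)$ be the largest number of vertices outside $S\cup Z$ that have neighbors in both $S$ and $Z$, over all disjoint connected sets $S,Z$ of radius at most $r$. If $G$ has no $K_{2,t}$ minor, then $\tau_\infty(G)<t$.

Write $vol(S)=\sum_{i\in S}d_i$, $\pi(S)=vol(S)/D$ and $w(S,T)=\sum_{i\in S,j\in T}A_{ij}/D$. Define

$$f(S)=w(S,S)-\pi(S)^2=\pi(S)\pi(\bar S)-w(S,\bar S).\tag{1}$$

We call $S$ *positive* if $f(S)>0$. A community structure (CS) is a partition $\mathcal C$ of $V$, and its modularity is $Q(\mathcal C)=\sum_{C\in\mathcal C}f(C)$. We use three standard facts.

**(F1)** We have $Q(\{S,\bar S\})=2f(S)$, so $f(S)\le Q_{OPT}/2$. Thus $Q_{OPT}>0$ if and only if a positive set exists, and then $D^{-2}\le Q_{OPT}<1$.

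**(F2)** We have $Q_{OPT}\le4\max_Sf(S)$ [4], [11]. Indeed, assigning the communities to two sides at random halves the modularity in expectation.

**(F3)** In an optimal CS, every community $C$ is connected and has $f(C)\ge0$. Distinct communities satisfy $0\le\pi(C)\pi(C')-w(C,C')\le Q_{OPT}/2$. To see this, note that splitting a disconnected community increases $Q$, and so does merging a pair whose difference is negative. These differences sum to $f(C)$ over $C'\neq C$, and to $Q_{OPT}$ over all ordered pairs.

Given a root $x\in C$, let $C_j$ be the set of vertices of $C$ at distance at least $j$ from $x$ in $G[C]$. This includes unreachable vertices.

**Lemma 1.** *For every $j\ge1$,*
$$\pi(C)\pi(C_{j+1})\le\pi(C_j)^2+f(C_j)+f(C\setminus C_{j+1})-f(C).$$

*Proof.* An edge of $G[C]$ that meets $C_{j+1}$ lies inside $C_j$. So deleting $C_{j+1}$ from $C$ lowers $w(C,C)$ by at most $w(C_j,C_j)=\pi(C_j)^2+f(C_j)$. It lowers $\pi(C)^2$ by at least $\pi(C)\pi(C_{j+1})$. ∎

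For $0<p\le1$, put $r(p)=1+\lceil\log_2(p^{-1}\ln 2D)\rceil$. Let $r_0=r(1/n)$, so that $r_0=O(\log N)$.

**Lemma 2.** *Let $0\le q\le p/5$. If nonnegative numbers satisfy $\xi_1\le1-p$ and $\xi_{j+1}\le\xi_j^2+q$, then $\xi_{r(p)+1}\le2q+1/(2D)$.*

*Proof.* Let $y_j=(1-p/2)^{2^{j-1}}$. We claim that $\xi_j\le2q+(1-4q)y_j$. For $j=1$ the right side is at least $1-p/2-2q\ge1-p$. The inductive step follows from the identity
$$(2q+(1-4q)y)^2+q=2q+(1-4q)\big(y^2-q(1-2y)^2\big).$$
Finally, $y_{r(p)+1}\le\exp(-p2^{r(p)-1})\le1/(2D)$. ∎

## III. Inapproximability in Sparse Graphs

### A. Weighted Graphs

**Theorem 1.** *POSITIVITY is NP-hard for loopless networks with binary-encoded weights in each of the following cases:*

*(a) the support has maximum degree three and treewidth two;*

*(b) the support lies in a fixed minor-closed class that contains every $K_{2,t}$.*

*Hence neither case has a polynomial-time approximation with any positive factor, unless P = NP.*

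We prove a reduction that also serves the next subsection. Its first ingredient extends the familiar fact that a pendant vertex stays with its neighbor [3].

**Lemma 3.** *Let $v$ be a vertex without a loop, let $v'$ be a neighbor, and let $\omega=d_v-A_{vv'}$. If $2\omega D\le d_v^2$, then moving $v$ to the side of $v'$ never decreases the value $f$ of a cut.*

*Proof.* Since $f(S)=f(\bar S)$, we may assume that $v\in S$ and $v'\notin S$. Then $f(S)-f(S\setminus\{v\})\le2\omega/D-d_v^2/D^2\le0$. ∎

We reduce from the following problem.

EXACT-CUT: Given a simple graph $H$ on $\{1,\dots,t\}$ of maximum degree at most three, positive integers $x_1,\dots,x_t$ with sum $X$, and integers $0\le K\le X$ and $0\le k\le|E(H)|$, is there a set $U$ with $x(U)=K$ and $\delta_H(U)\le k$?

Here $x(U)=\sum_{i\in U}x_i$, and $\delta_H(U)$ counts the edges leaving $U$. For edgeless $H$ this is SUBSET-SUM, which is NP-hard [12].

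A *$(t,r)$-frame* consists of:

- two disjoint trees with roots $a$ and $b$, each of depth between $1$ and $r$;
- the edge $ab$;
- further vertices $u_1,\dots,u_t$, called *connectors*, each with one neighbor in each tree.

To *attach* $H$ to a frame, add a new neighbor $p_i$ of $u_i$ for every non-isolated vertex $i$ of $H$, and copy the edges of $H$ onto the vertices $p_i$. Attaching an edgeless graph adds nothing.

**Lemma 4.** *Take an instance of EXACT-CUT and a $(t,r)$-frame of maximum degree at most $\Delta$, where $\Delta\ge3$. The frame with $H$ attached can be given positive integer weights such that*
$$\log M=O(2^r\log\Delta+\log X)$$
*and $Q_{OPT}>0$ exactly when the instance is a YES instance. The weights are computable in time polynomial in the size of the frame and $\log M$.*

*Proof.* *Reduction.* Set
$$c=48\Delta^2,\qquad P=c^{2^r}X,\qquad g=P^4,\qquad\sigma=P^6,\qquad R=P^7.$$
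For $1\le j\le r+1$, let $\lambda_j=Rc^{1-2^{j-1}}$. These numbers are integers, and they satisfy
$$\lambda_1=R,\qquad\lambda_{j+1}=\frac{\lambda_j^2}{cR},\qquad\lambda_{r+1}\ge\sigma X.\tag{2}$$
Assign the weights in four steps.

1. A tree edge between depths $j-1$ and $j$ gets weight $\lambda_j$. Each tree then weighs at most $\sum_{j\ge1}\Delta^jRc^{1-j}\le2\Delta R$.

2. Increase one tree edge at $a$ or at $b$, if necessary, so that the tree weights satisfy $W_a-W_b=\sigma(X-2K)$. Since $\sigma X\le R$, both weights are at most $(2\Delta+1)R$.

3. The edges of $H$ get weight $1$, and the edges $u_ip_i$ get weight $g$. Put $g_i=g$ if $p_i$ exists and $g_i=0$ otherwise. Both edges from $u_i$ to the trees get weight $y_i=\sigma x_i-g_i$.

4. Let $W$ be the total weight assigned so far, and let $Y=\sum_iy_i$. The edge $ab$ gets weight $h=W-2Y-2k-1$.

*Feasibility.* We have $2R-3t-1\le h\le W\le(4\Delta+5)R\le6\Delta R$. So all weights are positive, and
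$$R\le D\le24\Delta R\le P^8/6.\tag{3}$$
This gives the bound on $\log M$.

Let *unit $i$* consist of $u_i$ and, if it exists, $p_i$. Its volume is $2\sigma x_i+\deg_H(i)$. Let $S_U$ be the union of the tree of $a$ and the units indexed by $U$. The edges leaving $S_U$ have total weight $h+Y+\delta_H(U)$. By step 2,
$$z:=vol(S_U)-vol(\bar S_U)=4\sigma(x(U)-K)+e,\qquad\text{where }|e|\le3t.$$
Substituting into (1) and using $M=W+h$ gives
$$4D^2f(S_U)=2D\big(2k+1-2\delta_H(U)\big)-z^2.\tag{4}$$

(→) If $U$ solves the instance, then (4) is at least $2D-9t^2>0$.

(←) Suppose that a positive set exists. We first make it respect the trees and the units.

Consider a tree vertex $v$ at depth $j\ge1$. Its edges other than the parent edge have total weight $\omega\le\Delta\lambda_{j+1}$. By (2) and (3),
$$2\omega D\le\frac{48\Delta^2}{c}\lambda_j^2\le d_v^2.$$
So Lemma 3 lets us move $v$ to the side of its parent. We do this in order of increasing depth. Since $6D\le g^2$, we may also move each $p_i$ to the side of $u_i$. The result is a positive cut that splits no tree and no unit.

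If both trees are on one side, then the other side $S$ consists of $\ell\geq1$ units. This gives $D^2f(S)\le3g\ell D-4\sigma^2\ell^2<0$, a contradiction.

Hence some $S_U$ is positive, and (4) forces $\delta_H(U)\le k$. If $x(U)\ne K$, then $z^2\ge\sigma^2>2D(2k+1)$, which makes (4) negative. So $U$ solves the instance. ∎

*Proof of Theorem 1.* Apply Lemma 4 to SUBSET-SUM with $t\ge2$ items.

For (a), take two complete binary trees of depth $r=\lceil\log_2t\rceil$, and let the connectors join $t$ pairs of corresponding leaves. This frame has maximum degree three. It is a subgraph of a series-parallel graph, so it has treewidth two. Since $\log M=O(t+\log X)$, the reduction is polynomial.

For (b), give each root one leaf, and join every connector to both roots. This $(t,1)$-frame is a minor of $K_{2,t+3}$. ∎

### B. Lattices and Unweighted Multigraphs

Frames can be found inside other graphs:

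$$\text{if }\tau_r(G)\ge t+2,\text{ then }G\text{ contains a }(t,2r+1)\text{-frame}.\tag{5}$$

Indeed, take $S$ and $Z$ as in the definition of $\tau_r$. Add one common neighbor $b$ to $Z$, and choose a neighbor $a\in S$ of $b$. Add a second common neighbor to $S$. Breadth-first trees of the two enlarged sets, rooted at $a$ and $b$, give the frame.

We state the next bounds as unconditional reductions. In particular they do not assume the Exponential Time Hypothesis, which recent manuscripts claim to refute (see the discussion in [13]). The size $L$ of a formula is its number of variables plus clauses.

**Theorem 2.** *Fix $\alpha\ge1$, $d\ge2$ and $\Delta\ge4$, and let $\gamma=\log_2(\Delta-1)$.*

*(a) If POSITIVITY on weighted subgraphs of $\mathbb Z^d$ is solvable in time $\exp(O(\log^\alpha N))$, then 3-SAT is solvable in time $\exp(O(L^{\alpha/d}))$.*

*(b) Suppose that POSITIVITY is solvable in time $\exp(O(\log^\alpha M))$ on unweighted multigraphs whose support has maximum degree at most $\Delta$. Then Minimum Bisection on cubic graphs with $t$ vertices is solvable in time $\exp(O(t^{\alpha/\gamma}))$, and 3-SAT is solvable in time $\exp(L^{2\alpha/(\gamma+1)+o(1)})$.*

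*Proof.* (a) The textbook reduction [14] turns the formula into a SUBSET-SUM instance with $t=O(L)$ numbers of $O(L)$ bits. Let $m=\lceil(t+2)^{1/d}\rceil$. Consider the points $(i,j,z)$ with $0\le i<4m$, $0\le j\le m+1$ and $z\in\{1,\dots,m\}^{d-2}$. Taking congruences modulo $4$, put
$$S=\{j=0\}\cup\{i\equiv0,\ j\le m\},\qquad Z=\{j=m+1\}\cup\{i\equiv2,\ j\ge1\}.$$
These sets are disjoint and connected, and have radius $O(m)$. The $m^d$ points with $i\equiv1$ and $1\le j\le m$ are adjacent to both. By (5) and Lemma 4, we obtain an equivalent network of length $N=2^{O(m)}$ in time $2^{O(m)}$.

(b) Use two complete $(\Delta-1)$-ary trees of depth $\lceil\log_{\Delta-1}t\rceil$, with the connectors at distinct leaves. Attaching $H$ keeps the maximum degree at most $\Delta$. Lemma 4 gives
$$\log M=O(t^{1/\gamma}+\log X),\tag{6}$$
and the multigraph can be written out in time $M^{O(1)}$. For Minimum Bisection, take all $x_i=1$ and $K=t/2$, and try every $k$.

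For 3-SAT, let $\ell=\lceil L^{(\gamma-1)/(\gamma+1)}\rceil\geq 2$. Divide the variables into $B=O(L/\ell)$ blocks of size $\ell$, adding unused variables if necessary. Build a digraph with the following nodes:

- one node for each literal;
- one *pair node* for each two literals on distinct variables of the same block, with arcs to both literals;
- one *clause node* for each clause and each assignment to its variables that satisfies it, with arcs to the literals that this assignment makes true.

Call a set *closed* if no arc leaves it. We claim that the formula is satisfiable exactly when some closed set has $\ell$ literals from each block, $B\binom\ell2$ pair nodes, and as many clause nodes as there are clauses. A satisfying assignment clearly gives such a set. Conversely, $\ell$ literals support at most $\binom\ell2$ pair nodes, with equality only if their variables are distinct. So the chosen literals form an assignment. This assignment supports one node for each satisfied clause and none for the other clauses, which proves the claim.

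Replace each node by a directed cycle of length at least three, with a separate vertex for each incident arc. Designate one vertex of each cycle to represent the node in the counts. Closed sets contain whole cycles, so the claim is preserved. The underlying graph $H$ has maximum degree at most three and $t=O(L\ell)$ vertices.

For each $0\le k\le|E(H)|$ and $0\le\nu\le t$, impose the $B+2$ counting equations together with
$$\sum_{v\in U}(\operatorname{indeg}v-\operatorname{outdeg}v)=k,\qquad|U|=\nu.$$
Every closed set satisfies these two equations for some $(k,\nu)$. Under the first, $\delta_H(U)$ equals $k$ plus twice the number of arcs leaving $U$. So $\delta_H(U)\le k$ holds exactly when $U$ is closed.

All coefficients lie in $\{-1,0,1\}$, and the two sides of each equation always differ by less than $3t$. Multiply the equations by successive powers of $3t$, using the highest power for $|U|=\nu$, and add them. This gives one equivalent equation $x(U)=K$ with positive coefficients and $\log X=O(B\log L)$. Discard the choices with $K>X$. We are left with polynomially many instances of EXACT-CUT, and (6) gives $\log M=O(L^{2/(\gamma+1)}\log L)$ for each. ∎

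## IV. Approximation Algorithms

### A. Bounded Degree

**Theorem 3.** *Fix $\Delta\ge3$. If the support has maximum degree at most $\Delta$, then a CS of modularity at least $Q_{OPT}/(20\Delta)$ can be found in time*
$$\exp\big(O((\log M)^{\log_2(\Delta-1)})\big).$$
*On weighted subgraphs of $\mathbb Z^d$, with $d\geq2$ fixed and $\Delta=2d$, the time is $\exp(O(\log^dN))$.*

*Proof.* Let $p=1/(8\Delta)$. Suppose first that $\pi(v)\le p$ for all $v$. Greedily split the non-loop edges into $2\Delta-1$ matchings. Use the pairs of the heaviest matching as communities, and leave the other vertices as singletons. At least a $1/(2\Delta)$ fraction of the weight is internal, and $\sum_C\pi(C)^2\le2p$. Thus $Q\ge1/(4\Delta)$.

Otherwise choose a root $x$ with $\pi(x)>p$. Let $V_j$ be the set of vertices at distance at least $j$ from $x$, and put $q=\max\{0,\max_jf(V_j)\}$. If $q>p/5$, then the corresponding cut has modularity above $1/(20\Delta)$, and we are done.

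Now let $q\le p/5$. Every edge that meets $V_{j+1}$ lies inside $V_j$, so
$$\pi(V_{j+1})\le w(V_j,V_j)\le\pi(V_j)^2+q.$$
With $r=r(p)$, Lemma 2 gives $\pi(V_{r+1})\le2q+1/(2D)$. This volume is either zero or at least $1/D$, so it is at most $4q$.

Deleting $V_{r+1}$ from any set therefore lowers $f$ by at most $8q$. Let $f^*=\max_Sf(S)$. By trying all subsets of $V\setminus V_{r+1}$ and all the sets $V_j$, we find a value of at least $\max\{f^*-8q,q\}\ge f^*/9$. By (F1) and (F2), the resulting cut has modularity at least $Q_{OPT}/18$.

Finally, $r=\log_2\log_2D+O(1)$. A ball of this radius has $O((\Delta-1)^r)$ vertices in general, and $O(r^d)$ vertices in $\mathbb Z^d$. ∎

For multigraphs with $\Delta=3$ this algorithm is polynomial. For $\Delta=4$, a polynomial algorithm with any positive factor would solve 3-SAT in time $\exp(O(L^{0.78}))$, by Theorem 2.

### B. Excluding a $K_{2,t}$ Minor

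**Theorem 4.** *Fix $t\ge2$. For every weighted network whose support has no $K_{2,t}$ minor and every $0<\varepsilon<1$, a CS of modularity at least $(1-\varepsilon)Q_{OPT}$ can be found in time polynomial in $N$ and $1/\varepsilon$.*

Since $Q_{OPT}$ may be exponentially small, it is not enough to round all the volumes. We first determine how the heavy vertices are grouped, using the following lemma.

**Lemma 5.** *Let $t\ge1$ and $r\le r'\le\infty$, and suppose that $\tau_{r'}(G)\le t$. In time $(n(4t)^r)^{O(t)}$ one can list a family $\mathcal Y$ of vertex sets with the following property. Whenever $S$ and $Z$ are disjoint connected sets of radius at most $r$ and $r'$, respectively, some $Y\in\mathcal Y$ is a subset of $S$ that contains every neighbor of $Z$ in $S$.*

*Proof.* Let $\mathcal Y$ consist of all unions of at most $t$ paths of length at most $r$. In a breadth-first tree of $S$ of depth at most $r$, let $Y$ be the union of the paths from the root to the neighbors of $Z$. Its non-root leaves are adjacent both to $Z$ and to the rest of $Y$, which has radius at most $r$. So there are at most $t$ such leaves, and $Y\in\mathcal Y$.

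It remains to count the paths $v_0,\dots,v_\ell$ with given ends and given length $\ell\le r$. Let $\delta_i$ be the distance from $v_i$ to $v_\ell$ in $G-\{v_0,\dots,v_{i-1}\}$. The $\ell$ integers $\delta_{i+1}-\delta_i+1$ are nonnegative and have sum at most $\ell$. So there are at most $4^\ell$ sequences $(\delta_i)$.

Given $v_0,\dots,v_i$ and $\delta_{i+1}>0$, every candidate for $v_{i+1}$ is adjacent to $v_i$. It is also adjacent to, and outside of, the ball of radius $\delta_{i+1}-1$ around $v_\ell$ in $G-\{v_0,\dots,v_i\}$. Hence there are at most $t$ candidates. This gives at most $(4t)^\ell$ paths, and depth-first search lists all paths of length at most $r$ within the stated time. ∎

*Proof of Theorem 4.* We always include $\{V\}$ among the candidates, so assume that $Q_{OPT}>0$. By trying all powers of two in $[1/D,1]$, we may assume that we have $\theta$ with $Q_{OPT}\le\theta^2<4Q_{OPT}$. Call $v$ *heavy* if $\pi(v)\ge3\theta$, and *light* otherwise. Let $J$ be the set of heavy vertices, and fix an optimal CS $\mathcal C^*$.

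*Step 1: the heavy vertices of a community are close together.* Let $C\in\mathcal C^*$ meet $J$, and root it at its heaviest vertex $x$. Put $p=\pi(x)/\pi(C)\ge1/n$ and $q=\theta^2/\pi(C)^2\le p/9$. By Lemma 1, (F1) and (F3), the ratios $\xi_j=\pi(C_j)/\pi(C)$ satisfy $\xi_{j+1}\le\xi_j^2+q$. Lemma 2 gives
$$\pi(C_{r_0+1})\le\frac{2\theta^2}{\pi(C)}+\frac1{2D}<3\theta.$$
So $C\cap J$ lies in $S=C\setminus C_{r_0+1}$, which has radius at most $r_0$.

*Step 2: listing the groupings of $J$.* By (F3), the communities that meet $J$ are connected and pairwise adjacent. There are at most $t+1$ of them, because $K_{t+2}$ contains $K_{2,t}$.

If $C$ is the only one, then $C\cap J=J$. Otherwise all the others lie in a single component $Z$ of $G-S$, and $C\cap J=J\setminus Z$. Apply Lemma 5 with $r=r_0$ and $r'=\infty$. Since all neighbors of $Z$ lie in $S$, the set $Z$ is a component of $G-Y$ for some $Y\in\mathcal Y$.

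As $r_0=O(\log N)$, we can list polynomially many sets that include every $C\cap J$. We try all partitions of $J$ into at most $t+1$ listed sets. One of them, say $J_1,\dots,J_h$, is induced by $\mathcal C^*$.

*Step 3: rounding the light vertices.* Round each light $\pi(v)$ down to a multiple of $\eta=\varepsilon\theta/(24n^2)$. For a set $C$, let $a_C=\pi(C\cap J)$ and $y_C=\pi(C\setminus J)$, and let $\tilde y_C$ be the sum of its rounded light volumes. Define
$$\tilde Q(\mathcal C)=\sum_{C\in\mathcal C}\big(w(C,C)-a_C^2-2a_Cy_C-\tilde y_C^{\,2}\big).$$
Only the last term is rounded. The total light volume is at most $3n\theta$, so every CS satisfies
$$0\le\tilde Q(\mathcal C)-Q(\mathcal C)\le2(3n\theta)(n\eta)\le\varepsilon Q_{OPT}.\tag{7}$$
Moreover, $\tilde y_C$ takes only $O(n^3/\varepsilon)$ values.

*Step 4: dynamic programming.* We adapt the method of [6]. Graphs that exclude a fixed planar minor have bounded treewidth [15], so a nice tree decomposition of bounded width can be found in polynomial time [16]. Take its root bag to be empty.

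A state gives some vertices of the bag labels in $\{1,\dots,h\}$, with label $i$ forced on $J_i$, and partitions the unlabeled vertices into blocks. For each label and each block, it also records the rounded light volume already forgotten in that community. There are polynomially many states. For each we store the best exact value, using these transitions:

- An introduced vertex receives a label, joins a block, or starts a block.
- When $v$ is forgotten, add the contributions to $w(C,C)$ of its loop and of its edges to bag vertices in its community. If $v$ is light, subtract $2a_C\pi(v)$ and update the rounded volume. Here $a_C=\pi(J_i)$ for label $i$, and $a_C=0$ for a block. If a block becomes empty, subtract the square of its rounded volume.
- At a join, combine states with equal labels and blocks by adding their values and their volumes.
- At the root, subtract $a_C^2+\tilde y_C^{\,2}$ for each label.

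Every run describes a CS and computes its value $\tilde Q$. Some run describes $\mathcal C^*$, because its communities are connected. By (7), the best run has modularity at least $(1-\varepsilon)Q_{OPT}$. We return the best CS over all guesses. ∎

Theorems 1(b) and 4 together prove the dichotomy for minor-closed classes.

## V. Can Hard Instances Avoid $K_{2,t}$?

By (5) and Lemma 4, any graph with $\tau_r\ge t+2$ has a subgraph on which SUBSET-SUM with $t$ items can be encoded. The weights have polynomial length when $r$ is logarithmic. We now prove a converse for arbitrary networks. It concerns POSITIVITY only and gives no constant approximation factor.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Let $r=\lceil c\log N\rceil$. Given a network $G$ and an integer $t\ge2$ with $\tau_r(G)\le t$, one can find a positive set, or decide that none exists, in time $N^{O(t\log t)}$.*

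*Proof.* The conductance of $U$ is $w(U,\bar U)/\min\{\pi(U),\pi(\bar U)\}$. By Cheeger's inequality, if some set has conductance $\phi$, then a sweep over the second eigenvector finds a set of conductance at most $2\sqrt\phi$ [17]. Any set of conductance below $1/2$ is positive. So after a polynomial-time test, we may assume that all conductances exceed $1/100$.

Take $\mathcal Y$ from Lemma 5 with $r'=r$. For each $Y\in\mathcal Y$, test every ball of radius at most $r$ in $G-Y$. This takes the stated time. Suppose, for a contradiction, that a positive set exists but all these tests fail.

First, every inclusion-minimal positive set $C$ has radius at most $r_0$. Root it at its heaviest vertex. Whenever $C_{j+1}$ is nonempty, Lemma 1 and minimality give $\pi(C)\pi(C_{j+1})\le\pi(C_j)^2$. Lemma 2 with $q=0$ then shows that $C_{r_0+1}$ is empty.

Let $S$ be a positive set of minimum volume $s=\pi(S)\le1/2$. It is inclusion-minimal, and its complement $T$ is also positive. Choose $x\in T$ as follows. If the heaviest vertex of $T$ has volume at least $s$, take that vertex. Otherwise $s>1/(2n)$, and we take a center of an inclusion-minimal positive subset of $T$. Such a subset has volume at least $s$.

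Let $B_j$ be the ball of radius $j$ around $x$ in $G[T]$. Put $U_j=T\setminus B_j$, $b_j=\pi(B_j)$ and $u_j=\pi(U_j)$. In both cases,
$$b_j\ge\max\{s,1/(2n)\}\qquad\text{for }j\ge r_0.$$
For $j\le r$, Lemma 5 applied to $S$ and $B_j$ shows that $B_j$ is also the ball of radius $j$ around $x$ in some $G-Y$. It was therefore tested, so $f(B_j)\le0$.

Let $r_0\le j\le r$. Comparing the cuts of $B_j$ and $S$ by (1) gives
$$w(B_j,U_j)-w(S,U_j)\ge b_j(1-b_j)-s(1-s)=(b_j-s)u_j\ge0.\tag{8}$$
Also $u_j-u_{j+1}\ge w(B_j,U_j)$, since every edge from $B_j$ to $U_j$ ends in the next layer. Starting at $j=r_0$, the volumes $u_j$ fall in three phases.

1. By (8), at least half of the weight leaving $U_j$ goes to $B_j$. Hence $u_j-u_{j+1}\ge\min\{u_j,1-u_j\}/200$. Since $1-u_j\ge1/(2n)$, we reach $u_j\le1/6$ within $O(\log n)$ steps.

2. While $u_j\ge s$, (8) gives $u_{j+1}\le u_j(u_j+2s)\le3u_j^2$. Since $s\ge1/D$, we reach $u_j<s$ within $O(\log N)$ further steps.

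3. From then on $f(U_j)\le0$, by the choice of $S$. Lemma 1 with $C=T$ gives $\pi(T)u_{j+1}\le u_j^2$ as long as $j<r$. As $u_j<s\le b_j$, the ratio $u_j/\pi(T)$ starts below $1/2$. So $U_j$ is empty after $O(\log N)$ further steps.

For sufficiently large $c$, all three phases end before radius $r$. Then $T=B_j$ is a tested positive set, a contradiction. ∎

## VI. Conclusion

Assuming P ≠ NP, the inapproximability theorem of [2] holds on a minor-closed class of weighted networks exactly when that class contains every $K_{2,t}$. It also holds at maximum degree three and treewidth two. On lattices, and on multigraphs with boundedly many neighbors per vertex, a constant factor is achievable in quasi-polynomial time.

Two gaps remain. For multigraphs, the exponent $\gamma=\log_2(\Delta-1)$ is matched by our reduction from cubic Minimum Bisection, while the reduction from 3-SAT reaches only $(\gamma+1)/2$. It is also open which approximation factor can be achieved under the hypothesis of Theorem 5.

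## References

[1] M. E. J. Newman and M. Girvan, "Finding and evaluating community structure in networks," *Phys. Rev. E*, vol. 69, 2004.

[2] T. N. Dinh, X. Li, and M. T. Thai, "Network clustering via maximizing modularity: Approximation algorithms and theoretical limits," *Proc. ICDM*, 2015; arXiv:1602.01016.

[3] U. Brandes et al., "On modularity clustering," *IEEE Trans. Knowl. Data Eng.*, vol. 20, 2008.

[4] B. DasGupta and D. Desai, "On the complexity of Newman's community finding approach for biological and social networks," *J. Comput. Syst. Sci.*, vol. 79, 2013.

[5] T. N. Dinh and M. T. Thai, "Toward optimal community detection: From trees to general weighted networks," *Internet Math.*, vol. 11, 2015.

[6] K. Meeks and F. Skerman, "The parameterised complexity of computing the maximum modularity of a graph," arXiv:1807.06965.

[7] Y. Kawase, T. Matsui, and A. Miyauchi, "Additive approximation algorithms for modularity maximization," *Proc. ISAAC*, 2016.

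[8] D. García-Soriano and A. Miyauchi, "Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems," arXiv:2609.35453.

[9] C. McDiarmid and F. Skerman, "On graphs with modularity zero or near-zero," *Electron. J. Combin.*, vol. 33, 2026.

[10] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 22, 2000, appendix.

[11] T. N. Dinh and M. T. Thai, "Community detection in scale-free networks: Approximation algorithms for maximizing modularity," *IEEE J. Sel. Areas Commun.*, 2013.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[13] S. Kumabe, "Single-exponential FPT algorithms for Minimum Bisection and Matching Cut via a new unbreakable decomposition," arXiv:2611.05982.

[14] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009, Section 34.5.5.

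[15] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 41, 1986.

[16] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, 1996.

[17] F. R. K. Chung, *Spectral Graph Theory*. American Mathematical Society, 1997, Chapter 2.
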